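# A short proof of global asymptotic stability of primal-dual Laplacian gradient flow dynamics for strongly convex resource allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ding and Jovanović showed that their primal-dual Laplacian gradient flow dynamics are globally asymptotically stable. In their setting, the cost is strongly convex with a Lipschitz continuous gradient, the network is connected and undirected, and the initial allocations add up to a given positive resource. We give a short, self-contained proof of this theorem. A linear combination of the primal and dual errors obeys a stable first-order linear equation whose input is square integrable. Hence the usual Lyapunov function is integrable and, being nonincreasing, tends to zero. The proof needs no invariance principle, no description of an invariant set, and no separate argument for uniqueness of the multiplier. Under the same assumptions, the same two inequalities give exponential convergence on every bounded set of initial conditions. An example shows that the constants cannot be chosen independently of that set.**

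## I. Introduction

In a resource allocation problem, $n$ agents divide a fixed amount $b>0$ of a commodity at the least total cost,

$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & f(x)\\
\text{subject to} & \mathbb{1}^Tx=b,\quad x\ge 0.
\end{array}\tag{1}
$$

Ding and Jovanović [1] proposed a distributed primal-dual flow for (1) over a connected undirected network. Their main result [1, Theorem 3] is that the flow is globally asymptotically stable on the hyperplane $\mathbb{1}^Tx=b$ when $f$ is strongly convex with a Lipschitz continuous gradient. It is easy to check that a weighted distance to equilibrium does not increase. The difficulty is that its derivative can vanish away from equilibrium. Earlier treatments of this difficulty fall into two classes.

The first class uses LaSalle's invariance principle. The proof in [1] diagonalizes the Laplacian, represents differences of proximal operators by a state-dependent matrix, and examines the largest invariant set on which the derivative vanishes. The simplest earlier proof known to us is that of Dhingra, Khong, and Jovanović [2, Theorem 2], which applies here after a change of coordinates. It replaces the matrix by firm nonexpansiveness. It still invokes the invariance principle, determines the invariant set, and verifies the optimality conditions there. Stability of a single point then also requires uniqueness of the multiplier. The recent analysis in [3, Theorem 3.4] likewise rests on the invariance principle. Both [2] and [3] allow costs that are merely convex, which we do not.

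The second class constructs strict Lyapunov functions with cross terms. The results in [4], [5] require a constraint matrix of full row rank. This fails for (1), which imposes $n$ inequalities on a hyperplane of dimension $n-1$. Tang, Qu, and Li [6] need only independence of the active constraints. For initial multipliers of the correct sign, they prove semi-global exponential stability by separating active from inactive constraints and estimating block matrices. Related results for a lifted flow appear in [7].

Our proof keeps the Lyapunov function of [1] and the dissipation computation of [2], in the exact form found in [3, Lemma 3.3]. It replaces everything after that computation by one linear identity, equation (8) below. Deducing convergence from integrability and an auxiliary stable system is an established idea; see Teel, Panteley, and Loría [8]. Also, completing the square in the Lyapunov function of [5, eq. (10)] reveals the analogue of our variable $s$ without its rank-one term. Our contribution is to use $s$ as the state of a linear filter and to add this term. It removes the null space of the Laplacian, and the only input it creates is a quantity that the dissipation already controls.

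Section II fixes notation. Section III proves the theorem and then gives two short supplements, on the rate of convergence and on non-unique equilibria. Section IV exhibits slow transients, and Section V concludes.

## II. Problem formulation and background

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, and let $\mu>0$. Separability of $f$ matters for distributed implementation but is not used below. Let $L$ be the Laplacian of a connected undirected graph on $n\geq 2$ nodes, so that $L=L^T\succeq0$ and $\mathbb{1}$ spans its null space. The pseudoinverse $L^\dagger$ is positive definite on $\mathbb{1}^\perp$, and $v^TL^\dagger L=v^T$ for $v\in\mathbb{1}^\perp$.

Let $g$ be the indicator function of the nonnegative orthant. At the point $x+\mu y$, its proximal operator and the gradient of its Moreau envelope are, componentwise,

$$
\begin{aligned}
z&:=\mathbf{prox}_{\mu g}(x+\mu y)=\max(x+\mu y,\,0),\\
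p&:=\nabla M_{\mu g}(x+\mu y)=\tfrac1\mu\min(x+\mu y,\,0).
\end{aligned}
$$

In particular,

$$
x+\mu y=z+\mu p,\qquad z\ge0,\qquad p\le0,\qquad z^Tp=0.\tag{2}
$$

We write $\mathcal{L}_2$ for the square integrable functions on $[0,\infty)$.

## III. Primal-dual Laplacian gradient flow dynamics

The dynamics of [1] are

$$
\dot x=-L(\nabla f(x)+p),\qquad \dot y=\mu(p-y).\tag{3}
$$

Since $\mathbb{1}^TL=0$, they preserve

$$
\mathcal S:=\{(x,y)\in\mathbb{R}^n\times\mathbb{R}^n:\ \mathbb{1}^Tx=b\}.
$$

Theorem 3 of [1] concerns system (12) of that paper, which is (3) on $\mathcal S$ written in orthonormal coordinates. We may therefore work directly on $\mathcal S$. No sign condition is imposed on $x(0)$ or $y(0)$.

We begin with the standard optimality conditions.

*Lemma 1:* Let $b>0$. Then (1) has a solution $\bar x$, and (3) has an equilibrium $(\bar x,\bar y)\in\mathcal S$ with

$$
L(\nabla f(\bar x)+\bar y)=0,\qquad \bar x\ge0,\qquad \bar y\le0,\qquad \bar x^T\bar y=0.\tag{4}
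$$

*Proof:* The feasible set is nonempty and compact, so a minimizer $\bar x$ exists. Choose $j$ with the smallest $\partial_jf(\bar x)$ and set $\bar y_i:=\partial_jf(\bar x)-\partial_if(\bar x)\le0$. If $\bar x_i>0$, then $\bar y_i=0$, because otherwise a small transfer from agent $i$ to agent $j$ would lower the cost. This gives (4). At $(\bar x,\bar y)$ we then have $p=\bar y$, so both right-hand sides in (3) vanish. ∎

*Assumption 1:* The function $f$ is $m$-strongly convex, $m>0$, and $\nabla f$ is $\ell$-Lipschitz continuous.

Under this assumption the vector field in (3) is globally Lipschitz, so solutions are unique and exist for all $t\ge0$.

### A. Transformed dynamics

Define the errors

$$
\tilde x:=x-\bar x,\quad \tilde z:=z-\bar x,\quad \tilde y:=y-\bar y,\quad \tilde p:=p-\bar y,\quad h:=\nabla f(x)-\nabla f(\bar x).
$$

By (2)–(4),

$$
\dot x=-L(h+\tilde p),\qquad \dot y=\mu(\tilde p-\tilde y)=\tilde x-\tilde z.\tag{5}
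$$

The nonsmooth term $\tilde p$ cancels in $\mu\dot x+L\dot y$. This suggests the variable

$$
s:=\mu\tilde x+A\tilde y,\qquad A:=L+\bar x\bar x^T.\tag{6}
$$

The matrix $A$ is positive definite: $v^TAv=0$ forces $v=\alpha\mathbb{1}$ and $\bar x^Tv=\alpha b=0$. Since $\bar x^T\bar y=0$, we have

$$
(A-L)\,\tilde p=(\bar x^Tp)\,\bar x.\tag{7}
$$

Equation (5) gives $\dot s=\mu\big(-Lh+(A-L)\tilde p-A\tilde y\big)$. By (6) and (7), this is

$$
\dot s=\mu\,(e-s),\qquad e:=\mu\tilde x-Lh+(\bar x^Tp)\,\bar x.\tag{8}
$$

### B. Global asymptotic stability

*Theorem 2 ([1, Theorem 3]):* Let Assumption 1 hold and let $b>0$. For every $\mu>0$, the equilibrium $(\bar x,\bar y)$ of (3) is globally asymptotically stable on $\mathcal S$.

*Proof:* The quadratic form

$$
V:=\tfrac12\,\tilde x^TL^\dagger\tilde x+\tfrac12\|\tilde y\|^2
$$

is positive definite on the subspace $\mathbb{1}^T\tilde x=0$. By (5), $\tilde x=\tilde z+\dot y$ and $\tilde y=\tilde p-\dot y/\mu$, so

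$$
\dot V=-\tilde x^Th-\tilde x^T\tilde p+\tilde y^T\dot y=-\tilde x^Th-\tilde z^T\tilde p-\tfrac1\mu\|\dot y\|^2.\tag{9}
$$

By (2) and (4), $\tilde z^T\tilde p=-z^T\bar y-\bar x^Tp\ge|\bar x^Tp|$. Strong convexity now gives

$$
\dot V\le-m\|\tilde x\|^2-|\bar x^Tp|.\tag{10}
$$

Thus $V$ is nonincreasing, the equilibrium is stable, and every solution is bounded.

Integrating (10) shows that $\|\tilde x\|^2$ and $|\bar x^Tp|$ are integrable. The latter is bounded, so it is also square integrable. As $\|h\|\le\ell\|\tilde x\|$, it follows that $e\in\mathcal L_2$. By (8),

$$
\tfrac{d}{dt}\|s\|^2=2\mu\,s^T(e-s)\le\mu\|e\|^2-\mu\|s\|^2,\tag{11}
$$

and integrating gives $s\in\mathcal L_2$. Hence $\tilde y=A^{-1}(s-\mu\tilde x)\in\mathcal L_2$, and $V$ is integrable on $[0,\infty)$. Since $V$ is nonnegative and nonincreasing, $V(t)\to0$. ∎

This completes the proof of the main theorem. Uniqueness of the equilibrium, and thus of the multiplier, follows from it.

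### C. Rate of convergence

Exponential convergence was observed numerically in [1] and left as an open problem. For $y(0)\le0$, semi-global exponential stability can be deduced from [6, Theorem 1] after a change of coordinates. A weighted sum of (10) and (11) proves it for all initial conditions in $\mathcal S$. Write $w:=(\tilde x,\tilde y)$.

*Corollary 3:* Let Assumption 1 hold and let $b>0$. For every $R>0$ there are $C,\rho>0$ such that each solution of (3) in $\mathcal S$ with $\|w(0)\|\le R$ satisfies

$$
\|w(t)\|\le C\exp(-\rho t)\,\|w(0)\|,\qquad t\ge0.\tag{12}
$$

*Proof:* By (10), these solutions remain in a common bounded set, on which $|\bar x^Tp|\le K$ for some $K$. Hence, for some $c>0$ depending on $R$,

$$
\|e\|^2\le2(\mu+\ell\|L\|)^2\|\tilde x\|^2+2K\|\bar x\|^2\,|\bar x^Tp|\le-c\,\dot V.
$$

By (10) and (11), the function $W:=\mu(c+1)V+\|s\|^2$ satisfies

$$
\dot W\le-\mu\,\big(m\|\tilde x\|^2+\|s\|^2\big).
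$$

Both $W$ and $m\|\tilde x\|^2+\|s\|^2$ are positive definite quadratic forms in $w$ on the subspace $\mathbb{1}^T\tilde x=0$, the latter because $A$ is invertible. Therefore $\dot W\le-2\rho W$ for some $\rho>0$, and (12) follows. ∎

### D. Non-unique equilibria

The condition $b>0$, taken from [1], is necessary for Theorem 2. At an equilibrium $x=z\ge0$, so there is none when $b<0$. When $b=0$, the equilibria form the ray

$$
\{(0,y):\ y\le0,\ L(\nabla f(0)+y)=0\}.
$$

One may still ask for stability of the set of equilibria. The same argument covers this version of the theorem, even for general $g$.

*Proposition 4:* Let Assumption 1 hold, let $b\in\mathbb{R}$, and let $g$ be any proper, lower semicontinuous, convex function. Consider (3) with $p=\nabla M_{\mu g}(x+\mu y)$, and suppose that its set $\mathcal E$ of equilibria in $\mathcal S$ is nonempty. Then $\mathcal E$ and each of its points are stable on $\mathcal S$, and every solution in $\mathcal S$ converges to a point of $\mathcal E$.

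*Proof:* Let $z=\mathbf{prox}_{\mu g}(x+\mu y)$. We use the standard facts that the proximal operator is Lipschitz continuous and that $p=(x+\mu y-z)/\mu\in\partial g(z)$. For any $(\bar x,\bar y)\in\mathcal E$ we have $\bar y\in\partial g(\bar x)$, and (5) and (9) remain valid. Monotonicity of $\partial g$ gives $\tilde z^T\tilde p\ge0$. Thus $V$ is nonincreasing whichever equilibrium it is centered at, which proves both stability claims and boundedness.

Integrating (9) gives $\tilde x,h,\dot y\in\mathcal L_2$. With $A$ replaced by $L$ in (6), equation (8) holds with $e=\mu\tilde x-Lh$, and (11) yields $L\tilde y\in\mathcal L_2$. Hence $\dot x=-L(h+\tilde y+\dot y/\mu)\in\mathcal L_2$ as well.

It follows that $(\dot x,\dot y)\to0$ along some sequence of times tending to infinity. Along a subsequence the state converges, and by continuity its limit lies in $\mathcal E$. We finish with the standard recentering step, also used in [3]: the function $V$ centered at this limit is nonincreasing with infimum zero, so it tends to zero. ∎

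## IV. An example: slow transients

The constants in Corollary 3 cannot be chosen independently of $R$. The obstruction is a multiplier that moves at bounded speed, as in the scalar example of [6, Section 5]. Here it occurs for every cost satisfying Assumption 1, every connected network, and all $\mu,b>0$. In particular, it occurs in the economic dispatch problem simulated in [1].

By (2) and (5),

$$
\mathbb{1}^T\dot y=b-\mathbb{1}^Tz\le b.
$$

Take $x(0)=\bar x$ and $y(0)=\bar y-r\mathbb{1}$ with $r>0$, so that $\|w(0)\|=r\sqrt n$. At time $t_r:=nr/(2b)$ we still have $\mathbb{1}^T\tilde y\le-nr/2$. By the Cauchy–Schwarz inequality,

$$
\|w(t_r)\|\ge\tfrac12\|w(0)\|.
$$

Since $t_r\to\infty$ as $r\to\infty$, no single pair $(C,\rho)$ satisfies (12) on all of $\mathcal S$.

## V. Concluding remarks

For a strongly convex cost with a Lipschitz continuous gradient and a positive resource, global asymptotic stability of (3) on $\mathcal S$ follows by integrating the two inequalities (10) and (11). Their weighted sum gives semi-global exponential stability, while global exponential stability never holds in this setting. Strong convexity is what makes the primal error square integrable. Whether an equally direct argument covers merely convex costs, as the invariance principle does in [2], [3], is left open.

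## References

Theorem and equation numbers for [2], [3], [5], and [6] refer to the arXiv versions.

[1] D. Ding and M. R. Jovanović, "A primal-dual Laplacian gradient flow dynamics for distributed resource allocation problems," in *Proceedings of the 2018 American Control Conference*, 2018, pp. 5316–5320.

[2] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 7, pp. 2861–2868, 2019; also arXiv:1610.04514.

[3] K. Liu, M. Chen, S. Xiong, Y. Xia, and Z. Sun, "Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints," 2026, arXiv:2609.13925.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[5] D. Ding and M. R. Jovanović, "Global exponential stability of primal-dual gradient flow dynamics based on the proximal augmented Lagrangian: A Lyapunov-based approach," 2019, arXiv:1910.00783.

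[6] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," *Syst. Control Lett.*, vol. 144, art. 104754, 2020; also arXiv:1903.09580.

[7] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," 2024, arXiv:2408.15969.

[8] A. Teel, E. Panteley, and A. Loría, "Integral characterizations of uniform asymptotic and exponential stability with applications," *Math. Control Signals Syst.*, vol. 15, pp. 177–201, 2002.
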